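# A counting proof of the mixed-norm uncertainty principle and its equality case

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a nonzero function on a finite abelian group of order $N$, and put $\operatorname{ns}(f)=\|f\|_1^2/\|f\|_2^2$. Lewis proved that $\operatorname{ns}(f)\operatorname{ns}(\hat f)\ge N$, with equality exactly when $\|f\|_0\|\hat f\|_0=N$. We obtain the inequality and both directions of the equality statement from a single list of positive numbers, which sum to $1$ and are each at most $1/N$. The proof needs only Fourier inversion and the triangle inequality. One-line proofs of the inequality alone are already known, so the simplification concerns the full theorem.

We also reprove near equality on $\mathbb Z_N$ for every $N\ge2$. A power of the cosine replaces the periodized Gaussian, and the binomial theorem replaces Poisson summation.

# I. Introduction

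## 1.1 The mixed-norm uncertainty principle

Uncertainty principles limit how far a signal can be concentrated in time and frequency at once. On a finite abelian group of order $N$, the basic example [5] is
$$\|f\|_0\|\hat f\|_0\ge N\qquad(f\ne0),$$
where $\|\cdot\|_0$ counts nonzero entries. An arbitrarily small perturbation can change this count, so Lewis [8] replaced it with the numerical sparsity $\operatorname{ns}(\cdot)$.

Her main result is that the same lower bound holds for numerical sparsity, and that the two inequalities have the same extremizers [8, Theorems 6 and 8]. She also constructed a function on $\mathbb Z_N$ that equals its own Fourier transform and has numerical sparsity $O(\sqrt N)$ [8, proof of Theorem 9]. Bandeira, Lewis and Mixon [1] shortened these proofs and improved the last bound to $(\sqrt2+o(1))\sqrt N$. Their paper also contains an additive principle for random unitary matrices, which is not part of [8] and is not treated here.

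## 1.2 Earlier proofs

We know of three short routes to the inequality.

The first combines Hölder's inequality, a bound on $\|\hat f\|_\infty$, and Plancherel's theorem [1, 8]. For the equality case, one runs this argument for both the transform and its inverse, analyzes equality in Hölder's inequality each time, and computes the numerical sparsity of the resulting functions. The converse is a separate application of Cauchy–Schwarz. This is the shortest earlier proof of the full theorem that we know [1, (7) and Theorem 10].

The second, going back to Elad and Bruckstein [6], writes $\|f\|_2^2$ as a double sum over time and frequency and applies the triangle inequality. Equality means that every term is nonnegative. De Bièvre, Langrenez and Radchenko [3, Theorem 3.1] classify such functions using phase relations, annihilators, and Cauchy–Schwarz.

The third is closest to ours. It starts from
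$$N\|f\|_\infty\|\hat f\|_\infty\le\|f\|_1\|\hat f\|_1. \tag{1}$$
This bound appears in Studer [10, Corollary 11]. It is the primary uncertainty principle of Wigderson and Wigderson, who deduce the mixed-norm inequality from it [11, Theorems 2.3 and 3.21]. Ricaud and Torrésani [9, Theorem 1] use the two estimates behind (1) to prove support inequalities and to find necessary conditions for equality in them.

We read (1) as a bound on the atoms of one probability distribution on $G\times\widehat G$. The product $\|f\|_0\|\hat f\|_0$ is its number of atoms, and $\operatorname{ns}(f)\operatorname{ns}(\hat f)$ is the reciprocal of its collision probability. The comparison of these two quantities with the largest atom is familiar from information theory.

For the inequality alone, this is the argument of [11] in another form, and we do not claim to shorten it. The gain is that the equality theorem now follows, in both directions, by counting the terms of the same sum. There is no use of Plancherel's theorem or Cauchy–Schwarz, no second pass through the inequality, and no preliminary description of the extremizers.

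## 1.3 Outline

Chapter II contains the proof of the main theorem, which is complete in Section 2.2. The later sections of that chapter identify the extremizers and construct near-extremizers. Chapter III draws two consequences from the construction, and Chapter IV concludes. Appendix A records an estimate for binomial coefficients.

# II. Discrete uncertainty principles

This chapter begins with notation. We then prove the mixed-norm principle together with its equality case, before turning to explicit functions that attain or nearly attain the bound.

## 2.1 Background

Throughout, $G$ is a finite abelian group of order $N$. Its characters, the homomorphisms from $G$ to the unit circle, form the group $\widehat G$. We write $\ell(G)$ for the complex functions on $G$, and all norms use counting measure.

**Definition 1.** The Fourier transform of $f\in\ell(G)$ is
$$\hat f[\chi]:=\frac1{\sqrt N}\sum_{g\in G}f[g]\overline{\chi[g]}. \tag{2}$$

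The standard inversion formula reads
$$f[g]=\frac1{\sqrt N}\sum_{\chi\in\widehat G}\hat f[\chi]\chi[g]. \tag{3}$$
In particular, $\hat f\neq0$ whenever $f\ne0$.

**Definition 2.** For a nonzero function $x$ on a finite set, let $\operatorname{supp}(x)$ be the set where $x$ does not vanish, and put
$$\|x\|_0:=|\operatorname{supp}(x)|,\qquad \operatorname{ns}(x):=\frac{\|x\|_1^2}{\|x\|_2^2}.$$

## 2.2 The mixed-norm principle and its equality case

The following statement comprises Theorems 6 and 8 of [8].

**Theorem 1.** *Let $G$ be a finite abelian group of order $N$, and let $f\in\ell(G)$ be nonzero. Then*
$$\operatorname{ns}(f)\operatorname{ns}(\hat f)\ge N,$$
*with equality if and only if $\|f\|_0\|\hat f\|_0=N$.*

*Proof.* For $g\in\operatorname{supp}(f)$ and $\chi\in\operatorname{supp}(\hat f)$, set
$$p[g,\chi]:=\frac{|f[g]|}{\|\hat f\|_1}\cdot\frac{|\hat f[\chi]|}{\|f\|_1}. \tag{4}$$
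These are $\|f\|_0\|\hat f\|_0$ positive numbers with sum $1$. By the triangle inequality in (2) and (3), each factor in (4) is at most $1/\sqrt N$. Hence $p\le1/N$, and
$$\frac1{\operatorname{ns}(f)\operatorname{ns}(\hat f)}=\sum p^2\le\frac1N\sum p=\frac1N.$$
Equality holds exactly when all of the numbers equal $1/N$. Since they sum to $1$ and none exceeds $1/N$, this happens exactly when there are $N$ of them. $\square$

The list must have at least $N$ members, so the $0$-norm principle is proved as well.

The argument also applies to any invertible matrix $U$. If $\mu$ and $\mu'$ are the largest moduli of the entries of $U$ and $U^{-1}$, replace $1/N$ with $\mu\mu'$. For every $x\ne0$ this gives
$$\operatorname{ns}(x)\operatorname{ns}(Ux)\ge\frac1{\mu\mu'},$$
with equality if and only if $\|x\|_0\|Ux\|_0=1/(\mu\mu')$. For unitary $U$, the inequality is the multiplicative principle of [1, Theorem 2].

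## 2.3 The functions that achieve equality

In this section, we recover the known form of the extremizers (see [3, 5]). It is not needed for Theorem 1, but it contains the structural statement in [8, Theorem 7].

**Corollary 1.** *A nonzero $f\in\ell(G)$ achieves equality in Theorem 1 if and only if $f=c\chi_0 1_{a+H}$ for some $c\ne0$, $\chi_0\in\widehat G$, $a\in G$, and subgroup $H$ of $G$.*

*Proof.* Suppose equality holds. Put $A:=\operatorname{supp}(f)$, and fix $a\in A$ and $\chi_0\in\operatorname{supp}(\hat f)$. Let $v:=f\overline{\chi_0}$, and let $H$ be the group of periods of $v$.

Both factors in (4) must equal $1/\sqrt N$. Thus, for every $\chi\in\operatorname{supp}(\hat f)$, the triangle inequality in (2) is tight, so $f\overline\chi$ has constant argument on $A$. It follows that $\chi\overline{\chi_0}$ is constant on $A$, and hence equals $1$ on $A-a$.

By (3), $v$ is a linear combination of these characters $\chi\overline{\chi_0}$, so $A-a\subseteq H$. On the other hand, $v$ takes the nonzero value $v[a]$ throughout $a+H$. Therefore $v=v[a]1_{a+H}$.

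Conversely, let $f=c\chi_01_{a+H}$. The sum of a character over $H$ is either $0$ or $|H|$. Hence $\hat f[\chi]\chi[a]=f[a]\,|H|/\sqrt N$ for every $\chi\in\operatorname{supp}(\hat f)$. Taking $g=a$ in (3) gives $|H|\,\|\hat f\|_0=N$, and Theorem 1 applies. $\square$

## 2.4 Near equality from the binomial theorem

In this section, we take $G=\mathbb Z_N$ and identify $k\in\mathbb Z_N$ with the character $n\mapsto e^{2\pi ikn/N}$. When $N$ is prime, Corollary 1 leaves only multiples of spikes and characters. We want a function that comes within a constant factor of the bound while being equally concentrated in both domains.

Our starting point is the classical cosine-power kernel of de la Vallée Poussin [4]. Adding an even function to its transform is a standard way to produce a fixed point, as in [2]. Lee [7, Proposition 4.1] uses a related finite construction, based on a tent function, for a sign uncertainty problem.

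**Theorem 2.** *For $N\ge2$, let $m:=\lceil N/\pi\rceil$, and define $u,h\in\ell(\mathbb Z_N)$ by*
$$u[n]:=\cos^{2m}(\pi n/N),\qquad h:=u+\hat u.$$
*Then:*

*(a) $\operatorname{ns}(u)\operatorname{ns}(\hat u)<2N$;*

*(b) $\hat h=h$ and $\operatorname{ns}(h)\le4\sqrt N$;*

*(c) $\operatorname{ns}(h)\le(\sqrt2+o(1))\sqrt N$ as $N\to\infty$.*

Part (b) already gives [8, Theorem 9] with a function fixed by the transform. Part (c) matches the constant in [1, Theorem 11], and it is the only part that uses the central limit theorem.

Write $c_k:=4^{-k}\binom{2k}{k}$. By Claim 1 in Appendix A, $kc_k^2$ increases strictly from $1/4$ to the limit $1/\pi$. Note also that $2m\le N$. This follows from $m<N/\pi+1$ when $N\ge6$, and by inspection when $2\le N\le5$. We first compute the norms that we need.

**Lemma 1.** *For $u$ as in Theorem 2, both $u$ and $\hat u$ are nonnegative, and*
$$\|u\|_1=Nc_m,\qquad\|\hat u\|_1=\sqrt N,\qquad\|u\|_2^2=\|\hat u\|_2^2\ge Nc_{2m}.$$

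*Proof.* Let $X$ be the number of heads in $2m$ fair coin tosses, minus $m$. The binomial theorem gives $u[n]=\mathbb E\,e^{2\pi iXn/N}$, and so
$$\hat u[k]=\sqrt N\,\Pr(X\equiv k \bmod N). \tag{5}$$
Thus $\hat u\ge0$ and $\|\hat u\|_1=\sqrt N$. Since $u\ge0$ and $|X|<N$, we also have
$$\|u\|_1=\sqrt N\,\hat u[0]=N\Pr(X=0)=Nc_m.$$
The function $u^2$ has the same form as $u$, with $2m$ in place of $m$. Formula (5) for $u^2$ at $k=0$ therefore gives $\sum_nu[n]^2\ge Nc_{2m}$. Finally, $\|\hat u\|_2=\|u\|_2$ by Plancherel's theorem. $\square$

*Proof of Theorem 2.* (a) Lemma 1 and the inequality $mc_m^2<2mc_{2m}^2$ give
$$\operatorname{ns}(u)\operatorname{ns}(\hat u)\le N\frac{c_m^2}{c_{2m}^2}<2N.$$

(b) Since $u$ is even, transforming it twice returns $u$, and so $\hat h=h$. From $c_m<1/\sqrt{\pi m}\le1/\sqrt N$ and Lemma 1, we get
$$\|h\|_1\le2\sqrt N,\qquad\|h\|_2^2\ge2Nc_{2m}+2\langle u,\hat u\rangle. \tag{6}$$
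The inner product is nonnegative, and $c_{2m}\ge1/\sqrt{8m}\ge1/(2\sqrt N)$. Hence $\|h\|_2^2\ge\sqrt N$ and $\operatorname{ns}(h)\le4\sqrt N$.

(c) We now keep the inner product. By (5),
$$\langle u,\hat u\rangle=\sqrt N\,\mathbb E\,\phi_N(X/\sqrt N),\qquad\phi_N(x):=\cos^{2m}(\pi x/\sqrt N).$$
The de Moivre–Laplace theorem states that $X/\sqrt{m/2}$ converges in distribution to a standard normal variable. Since $m/N\to1/\pi$, the limiting distribution of $X/\sqrt N$ has density $e^{-\pi x^2}$.

The functions $\phi_N$ take values in $[0,1]$. They converge to $e^{-\pi x^2}$ uniformly on bounded intervals, because $\log\cos t=-t^2/2+O(t^4)$ near $0$. Also, Chebyshev's inequality gives $\Pr(|X|>R\sqrt N)\le1/(4R^2)$ for all $N\ge2$ and $R>0$. Consequently,
$$\mathbb E\,\phi_N(X/\sqrt N)\longrightarrow\int_{-\infty}^{\infty}e^{-2\pi x^2}\,dx=\frac1{\sqrt2}.$$
Claim 1 gives $Nc_{2m}=(1/\sqrt2+o(1))\sqrt N$. Substituting both estimates into (6) yields $\|h\|_2^2\ge(2\sqrt2+o(1))\sqrt N$. Since $\|h\|_1^2\le4N$, part (c) follows. $\square$

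# III. Applications of the construction

The periodized Gaussian serves two further purposes in [8]. In this chapter, we check that the function $h$ of Theorem 2 serves both.

## 3.1 Near equality in the Donoho–Stark principle

Theorem 3 of [8] provides a function concentrated on sets $T$ and $W$ in time and frequency, with $|T||W|=O_\varepsilon(N\log N)$ at fixed relative error $\varepsilon$. A standard thresholding argument (compare [8, Lemma 5]) gives this without the logarithm.

**Corollary 2.** *For every $N\ge2$ and $\varepsilon>0$, there are sets $T=W\subseteq\mathbb Z_N$ with $|T||W|\le16N/\varepsilon^4$ and*
$$\|h-1_Th\|_2\le\varepsilon\|h\|_2,\qquad\|\hat h-1_W\hat h\|_2\le\varepsilon\|\hat h\|_2.$$

*Proof.* Put $t:=\varepsilon^2\|h\|_2^2/\|h\|_1$ and $T:=\{n:h[n]>t\}$. Then
$$|T|\le\frac{\|h\|_1}{t}=\frac{\operatorname{ns}(h)}{\varepsilon^2}\le\frac{4\sqrt N}{\varepsilon^2},\qquad\sum_{n\notin T}h[n]^2\le t\|h\|_1=\varepsilon^2\|h\|_2^2.$$
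Since $\hat h=h$, we may take $W=T$. $\square$

## 3.2 The square-root bottleneck in demixing

Here we recover the obstruction of [8, Section 3.1]. Let $F$ be the Fourier matrix of $\mathbb Z_N$ and put $\Phi:=[I\ \ F]$. Write $x_K$ for the vector obtained from $x$ by keeping $K$ entries of largest modulus.

**Corollary 3.** *Let $N\ge2$, $1\le K\le 2N$ and $C>0$. Suppose a map $\Delta:\mathbb C^N\to\mathbb C^{2N}$ satisfies*
$$\|\Delta(\Phi x)-x\|_2\le\frac C{\sqrt K}\|x-x_K\|_1\qquad\forall x\in\mathbb R^{2N}.$$
*Then $K\le8C^2\sqrt N$.*

*Proof.* Taking $x=0$ shows that $\Delta(0)=0$. Now take $x=(h,-h)$, for which $\Phi x=0$. The hypothesis gives $\|x\|_2\le C\|x\|_1/\sqrt K$, and so
$$K\le C^2\operatorname{ns}(x)=2C^2\operatorname{ns}(h)\le8C^2\sqrt N.\qquad\square$$

# IV. Conclusions and future work

The mixed-norm and $0$-norm principles have the same extremizers because equality in either says that the distribution (4) is uniform on $N$ points. On $\mathbb Z_N$, near equality can be obtained without the continuous Fourier transform.

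We have not determined the best constant for fixed points of the transform. Along the primes, Theorems 1 and 2 place the least value of $\operatorname{ns}(f)/\sqrt N$, over nonzero $f$ with $\hat f=f$, between $1$ and $\sqrt2+o(1)$. Narrowing this range is a natural next step.

# Appendix A. Supporting material

We use Wallis's product in its classical form
$$\lim_{k\to\infty}\sqrt{\pi k}\;4^{-k}\binom{2k}{k}=1.$$

**Claim 1.** *For $k\ge1$, the sequence $kc_k^2$ is strictly increasing, with first term $1/4$ and limit $1/\pi$.*

*Proof.* We have $c_1=1/2$ and $c_{k+1}/c_k=(2k+1)/(2k+2)$. Therefore
$$\frac{(k+1)c_{k+1}^2}{kc_k^2}=\frac{(2k+1)^2}{4k(k+1)}>1.$$
The limit is given by Wallis's product. $\square$

# Bibliography

Theorem numbers refer to the arXiv versions where these are listed.

[1] A. S. Bandeira, M. E. Lewis and D. G. Mixon, "Discrete uncertainty principles and sparse signal processing," *J. Fourier Anal. Appl.* 24, 2018. arXiv:1504.01014.

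[2] J. Bourgain, L. Clozel and J.-P. Kahane, "Principe d'Heisenberg et fonctions positives," *Ann. Inst. Fourier* 60, 2010.

[3] S. De Bièvre, C. Langrenez and D. Radchenko, "The Kirkwood–Dirac representation associated to the Fourier transform for finite abelian groups: positivity," 2025. arXiv:2501.12252.

[4] C.-J. de la Vallée Poussin, "Sur l'approximation des fonctions d'une variable réelle et de leurs dérivées par des polynômes et des suites limitées de Fourier," *Bull. Acad. Roy. Belgique*, 1908.

[5] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.* 49, 906–931, 1989.

[6] M. Elad and A. M. Bruckstein, "A generalized uncertainty principle and sparse representation in pairs of bases," *IEEE Trans. Inform. Theory* 48, 2558–2567, 2002.

[7] S. Lee, "Discrete sign uncertainty constants and their limits," 2026. arXiv:2612.12000.

[8] M. E. Lewis, *Recent Advances in Compressed Sensing: Discrete Uncertainty Principles and Fast Hyperspectral Imaging*, Master's thesis, Air Force Institute of Technology, 2015.

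[9] B. Ricaud and B. Torrésani, "Refined support and entropic uncertainty inequalities," 2012. arXiv:1210.7711.

[10] C. Studer, "Recovery of signals with low density," 2015. arXiv:1507.02821.

[11] A. Wigderson and Y. Wigderson, "The uncertainty principle: variations on a theme," *Bull. Amer. Math. Soc.* 58, 225–261, 2021. arXiv:2006.11206.
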